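# On the Number of Shifts Needed for Low-pass Near-field Ptychographic Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In near-field ptychography (NFP), a sample is multiplied by shifts of a known mask, each product is convolved with a point spread function (PSF), and the intensities are recorded. Iwen, Perlmutter, and Roach proved a recovery guarantee for a specially designed PSF and a local mask. For an ideal low-pass PSF and a global mask they observed accurate recovery from a few shifts, and asked for provably accurate methods.

We determine how many shifts a guarantee for all samples requires in their one-dimensional cyclic model. Suppose the sample has length $d$ and the ideal filter passes $\gamma$ frequencies, where $35\le\gamma<d/2$. With fewer than $d/2$ shifts, no mask determines every sample up to a global phase. With any set of at least $d/2$ shifts, almost every complex mask does. The threshold is therefore independent of $\gamma$, although counting measurements suggests about $2d/\gamma$. In contrast, for $\gamma\ge12$, almost every PSF with the same passband, and almost every mask, we prove that order $d/\gamma$ shifts are necessary and sufficient. Our positive results give uniqueness and noise robustness with a non-explicit constant. They do not give a fast algorithm.

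## 1 Introduction

Phase retrieval asks for a vector $x\in\mathbb C^d$ given only the magnitudes of some linear measurements of it. In NFP [15], these measurements come from translating a mask $m\in\mathbb C^d$ across the sample and imaging the result through a system with PSF $p\in\mathbb C^d$. We use the discrete model of Iwen, Perlmutter, and Roach [8], with every detector pixel recorded:

$$Y_{k,\ell}(x):=\big|(p*(S_km\circ x))_\ell\big|^2,\qquad (k,\ell)\in\mathcal K\times[d]_0. \tag{1}$$

Here $[d]_0=\{0,\dots,d-1\}$, $S_k$ is a circular shift, and $\mathcal K\subseteq[d]_0$ is a set of $K$ shifts. The observed data are $Y(x)+N$, where $N$ is noise. We call $(p,m,\mathcal K)$ *injective* if, for all $x,y\in\mathbb C^d$, the equality $Y(x)=Y(y)$ forces $y=e^{i\phi}x$ for some real $\phi$.

The main theorem of [8] uses a periodic chirp PSF, a locally supported mask, and all $d$ shifts. It reduces (1) to the far-field systems studied in [9, 14], and in the absence of noise it recovers every sample without zero entries. The authors then turn to a setting closer to the optical system of [16], in which the mask has global support and $p$ is an *ideal low-pass filter*,

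$$\widehat p=\mathbf 1_{[\gamma]_0}. \tag{2}$$

(The position of the passband is immaterial, since moving it amounts to modulating $x$.) For $d=102$ and $\gamma=35$ they find that Wirtinger Flow recovers random samples from a small number of shifts [8, Section 6.2]. They leave provable recovery in this setting open.

A count of measurements suggests that few shifts should be enough for every sample. Under (2), each image is described by $2\gamma-1$ real numbers, and $4d-4$ generic intensity measurements are injective [5]. This predicts about $2d/\gamma$ shifts, or $6$ for the parameters above. We will show that the correct number for these parameters is $51$.

### 1.1 Results, Contributions, and Contents

Our main theorem locates the threshold exactly. Throughout, "almost every" refers to Lebesgue measure on a complex vector space.

**Theorem 1 (Ideal low-pass PSFs).** *Let $p$ satisfy (2) with $1\le\gamma<d$, and let $\mathcal K\subseteq[d]_0$ be any set of $K$ shifts.*

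*(a) If $K<d/2$, then $(p,m,\mathcal K)$ is not injective for any $m\in\mathbb C^d$. For almost every $m$, injectivity fails even among samples without zero entries.*

*(b) If $K\ge d/2$ and $35\le\gamma<d/2$, then for almost every $m\in\mathbb C^d$ the triple $(p,m,\mathcal K)$ is injective, and there is a constant $C=C(p,m,\mathcal K)$ with the following property. For all $x\neq0$ and all $N$, every minimizer $x_{\rm est}$ of $y\mapsto\|Y(y)-Y(x)-N\|_F$ satisfies*

$$\min_{\phi}\|x_{\rm est}-e^{i\phi}x\|_2\le C\,\frac{\|N\|_F}{\|x\|_2}. \tag{3}$$

Part (a) limits every algorithm. For the ideal filter and a complex Gaussian mask, a guarantee covering all non-vanishing samples, like the one in [8], almost surely needs half of all possible shifts. Part (b) shows that this many shifts suffice, even for samples with zeros.

Our second theorem shows that the limited bandwidth alone is not responsible for this cost. Let $\mathcal P_\gamma:=\{p\in\mathbb C^d:\operatorname{supp}\widehat p\subseteq[\gamma]_0\}$.

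**Theorem 2 (Generic band-limited PSFs).** *Let $12\le\gamma\le d$, and let $\mathcal K\subseteq[d]_0$ be any set of $K$ shifts. If $K>2d/\lfloor\gamma/12\rfloor$, then for almost every $(p,m)\in\mathcal P_\gamma\times\mathbb C^d$ the triple $(p,m,\mathcal K)$ is injective and satisfies (3). If $K<d/\gamma$, then no such triple is injective.*

For instance, let $\gamma\approx d/3$ and let $d$ grow. The ideal filter needs $\lceil d/2\rceil$ shifts, while almost every perturbation of it within the passband, however small, needs a bounded number. When $\gamma=d\ge276$, any $25$ shifts suffice for almost every PSF and mask.

To our knowledge, neither a sharp threshold nor an injectivity theorem for general bandwidths was previously available for (1) with a low-pass PSF. Chen and Fannjiang [4] prove almost sure uniqueness for a given object in far-field ptychography with a random mask. Linear phase ramps, which drive Theorem 1(a), are a known ambiguity in *blind* ptychography [6], where a ramp on the sample is cancelled by one on the mask. Here the mask is known. Our construction instead arranges for the translation ambiguity of Fourier phase retrieval [3] to occur in all $K$ images at once.

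Most of the work lies in Theorem 1(b). We start from the rank-two criterion of [2] and its complexification in [5]. The dimension count of [5] does not carry over, because a single mask has fewer parameters than a rank-two matrix. We instead let the mask become an increasingly narrow periodized Gaussian. Windows with quadratic exponents were used by Malikiosis [13], following [10], to construct full spark Gabor frames. We also use the theta function description of Gaussian Gabor coefficients [1, 11], together with the folded Wronskian argument of Guruswami and Kopparty [7], which was extended to function fields in [12].

Section 2 sets up these tools. Section 3 proves Theorem 1(a), Section 4 proves Theorem 1(b), and Section 5 proves Theorem 2. Section 6 lists open questions. Two proofs are deferred to the appendices.

## 2 Preliminaries: Lifting and Gaussian Masks

Vectors are indexed modulo $d$.

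**Table 1: Notation**

| Notation | Definition | Notes |
|---|---|---|
| $\omega$, $\zeta$ | $\omega=e^{2\pi i/d}$, $\zeta_n=\omega^n$ | Linear phase ramp |
| $\widehat w$ | $\widehat w_f=\sum_{n\in[d]_0} w_n\omega^{-fn}$ | Discrete Fourier transform |
| $S_kw$ | $(S_kw)_n=w_{n+k}$ | Circular shift |
| $v\circ w$, $v*w$ | $v_nw_n$, $\sum_jv_jw_{n-j}$ | Pointwise product, convolution |
| $s(\zeta)$ | $s(\zeta)_n=s(\omega^n)$ | $s$ is a polynomial |
| $\Phi_pw$ | $\sum_{f\in[d]_0}\widehat p_f\widehat w_fz^f$ | $(p*w)_\ell=d^{-1}(\Phi_pw)(\omega^\ell)$ |
| $\Phi w$ | $\sum_{f\in[\gamma]_0}\widehat w_fz^f$ | $\Phi_p$ for the ideal filter |

We call $w$ *edge-free* if $\widehat w_{-1}=\widehat w_{\gamma-1}=0$. We call $w$ *dark* if $\widehat w_f=0$ for $2\le f\le\gamma-1$. By Lemma 8(i) in Appendix A, a nonzero dark vector has at least $\gamma-1$ nonzero entries.

We will also use *vector pairs* $V=(v^1,v^2)$, whose entries $V_n$ lie in $\mathbb C^2$, and *polynomial pairs* $q\in\mathbb C[z]^2$. The operations in Table 1 act on each component. A polynomial pair is *primitive* if its components have no common zero. We define the vector $q\wedge V$ by

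$$(q\wedge V)_n:=\det\big(q(\omega^n),V_n\big).$$

Our first step is to treat the PSF and mask as independent of their conjugates. Given $p,p',m,m'\in\mathbb C^d$, define a linear map $\mathcal A$ on $\mathbb C^{d\times d}$ by

$$\mathcal A(uv^T)_{k,\ell}:=(p*(S_km\circ u))_\ell\;(p'*(S_km'\circ v))_\ell,\qquad(k,\ell)\in\mathcal K\times[d]_0.$$

We say that $(p,p',m,m')$ is *separating* if $\ker\mathcal A$ contains no nonzero matrix of rank at most two. The next lemma, proved in Appendix A along the lines of [5], shows that one separating example is enough.

**Lemma 1.** *(i) Let $p$ be the ideal filter. If $(p,p,m,m')$ is separating for some $m,m'$, then injectivity and (3) hold for almost every mask.*

*(ii) If $(p,p',m,m')$ is separating for some $p,p'\in\mathcal P_\gamma$ and some $m,m'$, then injectivity and (3) hold for almost every PSF and mask in $\mathcal P_\gamma\times\mathbb C^d$.*

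### 2.1 Periodized Gaussians

Let $\tau:=e^{\pi i/(2d)}$. For $0<t<1$, define the mask $g_t$ by

$$(g_t)_n:=\sum_{j\equiv n\ ({\rm mod}\ d)}\tau^jt^{j^2}. \tag{4}$$

The lowest power of $t$ in (4) has a nonzero coefficient. It comes from a single term unless $n\equiv d/2$, in which case the coefficient is $\tau^{d/2}+\tau^{-d/2}=\sqrt2$. In particular, $g_t$ has no zero entries when $t$ is small.

The following lemma is proved in Appendix B. Part (i) is a cyclic Gabor analogue of the subspace design bound of [7], and part (ii) is a variant of [1, Theorem 3].

**Lemma 2.** *Let $0<t<1$.*

*(i) Fix $b\le d$ consecutive frequencies, and let $H_k$ be the space of all $w$ such that the Fourier transform of $S_kg_t\circ w$ vanishes at these frequencies. Every subspace $W\subseteq\mathbb C^d$ of dimension $s\le b$ satisfies*

$$\sum_{k\in[d]_0}\dim(W\cap H_k)\le\frac{sd}{b-s+1}.$$

*(ii) If $1\le\gamma<d$ and $h\ne0$, then $S_kg_t\circ h$ is edge-free for fewer than $d/2$ values of $k\in[d]_0$.*

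## 3 Ramps from Edges: A Lower Bound for Every Mask

In this section we prove Theorem 1(a). Multiplication by $\zeta$ moves the spectrum by one frequency, so

$$\Phi(\zeta\circ w)=z\,\Phi w+\widehat w_{-1}-\widehat w_{\gamma-1}z^\gamma. \tag{5}$$

Thus two linear conditions per image make the ramp invisible, whatever the bandwidth.

**Lemma 3.** *Let $p$ be the ideal filter, and let $E(m)$ be the space of all $x$ such that $S_km\circ x$ is edge-free for every $k\in\mathcal K$. Then $\dim E(m)\ge d-2K$, and $Y(\zeta\circ x)=Y(x)$ for all $x\in E(m)$.*

*Proof.* The space $E(m)$ is defined by $2K$ linear equations. For $x\in E(m)$, identity (5) gives $\Phi(S_km\circ\zeta\circ x)=z\,\Phi(S_km\circ x)$. Now take absolute values at $z=\omega^\ell$. ∎

*Proof of Theorem 1(a).* Choose a nonzero $x\in E(m)$. If $x$ has at least two nonzero entries, then $\zeta\circ x$ is not a multiple of $x$, and injectivity fails by Lemma 3. Otherwise each $S_km\circ x$ is edge-free with at most one nonzero entry, and is therefore zero. Then $Y(x)=Y(0)$, and injectivity again fails.

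For the second claim, write $E(m)$ as the kernel of a $2K\times d$ matrix depending linearly on $m$. Let $\rho$ be its maximal rank over all $m$, and let $\rho_n$ be the maximal rank after the coordinate row $e_n^T$ is appended. Since $E(S_jm)=S_jE(m)$, the number $\rho_n$ does not depend on $n$.

Almost every $m$ attains all of these maximal ranks. For such an $m$, the fact that $E(m)\neq\{0\}$ gives $\rho_n=\rho+1$ for some $n$, and hence for all $n$. So $E(m)$ lies in no coordinate hyperplane, and it contains a vector $x$ without zero entries. The samples $x$ and $\zeta\circ x$ are the required pair. ∎

**Remark 1.** When $K\ll d$, the ambiguous samples can be taken to be nearly pure phase objects and nearly orthogonal, for every mask. Let $x$ be an extreme point of $\{x\in E(m):\|x\|_\infty\le1\}$. At most $2K$ entries have $|x_n|<1$, since otherwise a nonzero element of $E(m)$ would be supported on those entries. Hence $\|x\|_2^2\ge d-2K$ and $|\sum_n\omega^n|x_n|^2|\le2K$, which gives

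$$\min_\phi\|\zeta\circ x-e^{i\phi}x\|_2^2\ge2d-8K.$$

**Remark 2.** Lemma 3 does not use the fact that the masks are shifts of one another. Fewer than $d/2$ unrelated masks also fail to be injective.

## 4 Injectivity Analysis for the Ideal Filter

In this section we prove Theorem 1(b). By Lemma 1, it suffices to rule out rank-two matrices in $\ker\mathcal A$ for one pair of masks. We will fix $m'$ and let $m=g_t$ with $t\to0$. In the limit, each shift sees only an arc of the rows of such a matrix, and these arcs do not overlap. We then show that short arcs force the ramp structure of Section 3.

We begin by describing the limit. Let $t_i\to0$, and let $y_i$ be unit vectors or unit vector pairs. After passing to a subsequence, the exponents

$$\alpha(n):=\lim_{i\to\infty}\frac{\log|(y_i)_n|}{\log t_i}\in[0,\infty]$$

exist, where a zero entry is assigned the ratio $\infty$. The function $\alpha$ is $d$-periodic on $\mathbb Z$ and is finite somewhere. For $k\in\mathbb Z$, put

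$$\varphi_k(n):=\alpha(n)+(n+k)^2.$$

Let $M_k\subset\mathbb Z$ be the finite set of minimizers of $\varphi_k$. Let $I_k$ be the open interval $(\min M_k,\max M_k)$, and let $\delta_k$ be its length.

**Lemma 4.** *(i) We have $\log|(S_kg_{t_i}\circ y_i)_n|/\log t_i\to\min_{j\equiv n}\varphi_k(j)$. Consequently, every limit point of $(S_kg_{t_i}\circ y_i)/\|S_kg_{t_i}\circ y_i\|_2$ is supported in $M_k$ modulo $d$.*

*(ii) Let $k<k'$, and let $\alpha(n)$ and $\alpha(n')$ be finite. If $\varphi_k(n)\le\varphi_k(n')$ and $\varphi_{k'}(n')\le\varphi_{k'}(n)$, then $n'\le n$.*

*(iii) The intervals $I_k$, $k\in[d]_0$, project to pairwise disjoint open arcs of $\mathbb R/d\mathbb Z$, and $\sum_{k\in[d]_0}\delta_k\le d$.*

*Proof.* Part (i) follows from the leading term of (4), because an entry with a larger exponent is negligible compared with one with a smaller exponent. Adding the two inequalities in (ii) gives $2(k'-k)(n'-n)\le0$. By (ii), the intervals $I_k$, $k\in\mathbb Z$, are pairwise disjoint. Since $I_{k+d}=I_k-d$, part (iii) follows. ∎

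The next lemma applies this limit to the kernel of $\mathcal A$. It will be used for both theorems.

**Lemma 5.** *Fix $p\in\mathcal P_{\gamma_1}$, $p'\in\mathcal P_{\gamma_2}$, and $m'$, where $\gamma_1+\gamma_2\le d+1$. Suppose that $(p,p',m,m')$ is not separating for any $m$. Then there are a vector pair $V$ with linearly independent components, sets $M_k$ as in Lemma 4, and nonzero vector pairs $U^k$ supported in $M_k$ modulo $d$, such that*

$$\det\big(\Phi_pU^k,\ \Phi_{p'}(S_km'\circ V)\big)=0\qquad\text{for all }k\in\mathcal K. \tag{6}$$

*Moreover, $\det(U^k_n,U^{k'}_n)=0$ for all $k,k'\in\mathcal K$ and all $n$.*

*Proof.* Take $m=g_{t_i}$ with $t_i\to0$. After scaling, a nonzero kernel element of rank at most two can be written as $u^1(v^2)^T-u^2(v^1)^T$, where $V_i=(v^1,v^2)$ has orthonormal components and $U_i=(u^1,u^2)$ has norm one. The polynomial

$$\det\big(\Phi_p(S_kg_{t_i}\circ U_i),\ \Phi_{p'}(S_km'\circ V_i)\big)$$

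has degree less than $d$ and vanishes at every $\omega^\ell$, so it is zero.

Apply Lemma 4 with $y_i=U_i$. Pass to a subsequence along which $V_i\to V$ and each normalized $S_kg_{t_i}\circ U_i$ converges to some $U^k$. This gives (6). The last claim holds because, before the limit is taken, both entries are multiples of $(U_i)_n$. ∎

For the rest of this section we assume that $35\le\gamma<d/2$, so $d\ge71$. We will choose $m'$ using the following refinement of Lemma 2(ii).

**Lemma 6.** *The following holds for all sufficiently small $t$. Let $h\neq0$, and let $\mathcal R\subseteq[d]_0$ be a set of shifts $k$ for which $S_kg_t\circ h$ is edge-free.*

*(i) We have $|\mathcal R|\le|\operatorname{supp}h|$.*

*(ii) Suppose that $|\mathcal R|\ge4$. Let $\mathcal E\subseteq[d]_0\setminus\mathcal R$, and suppose that for each $k\in\mathcal E$ there is a nonzero polynomial $s_k$ of degree at most three such that $S_kg_t\circ s_k(\zeta)\circ h$ is dark. Then*

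$$2|\mathcal R|+(\gamma-23)|\mathcal E|\le d.$$

*Proof.* If either statement fails, it fails along a sequence $t_i\to0$ with unit vectors $h_i$. We may assume that $\mathcal R$, $\mathcal E$, and $\operatorname{supp}h_i$ do not depend on $i$. We apply Lemma 4 with $y_i=h_i$ and show that the claimed inequality holds after all.

Since $\omega^\gamma\ne1$, a nonzero edge-free vector cannot be supported in two adjacent coordinates. Lemma 4(i) therefore gives $\delta_k\ge2$ for $k\in\mathcal R$. The left endpoints of these arcs are distinct modulo $d$, so $\alpha$ is finite on at least $|\mathcal R|$ residue classes. This proves (i).

For (ii), we attach a long interval to each $k\in\mathcal E$. Normalize the polynomials and pass to a subsequence so that they converge to nonzero polynomials $s_k$. The set $Z_k:=\{n\in\mathbb Z:s_k(\omega^n)=0\}$ consists of at most three residue classes. Because $|\mathcal R|\ge4$, the function $\alpha$ is finite somewhere outside $Z_k$.

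It follows that the dark vectors in the hypothesis are nonzero for large $i$. A limit point of their normalizations is dark, so it has at least $\gamma-1$ nonzero entries, of which at least $\gamma-4$ lie outside $Z_k$. Outside $Z_k$, the polynomial factor does not change the exponents in Lemma 4(i). Hence there is a set $C_k$ of $\gamma-4$ integers, distinct modulo $d$, each of which minimizes $\varphi_k$ over $\mathbb Z\setminus Z_k$.

Let $I_k'$ be the open interval from the fourth smallest to the fourth largest element of $C_k$. Its length is at least $\gamma-11$. Extend these definitions to $\mathcal E+d\mathbb Z$ by setting $Z_{k+d}=Z_k$ and $C_{k+d}=C_k-d$.

The intervals $I_k'$ are pairwise disjoint. Indeed, let $k<k'$. One of the four smallest elements of $C_k$, say $n$, lies outside $Z_{k'}$. One of the four largest elements of $C_{k'}$, say $n'$, lies outside $Z_k$. Lemma 4(ii) gives $n'\le n$, so $I'_{k'}$ lies to the left of $I_k'$.

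Next, let $k\in\mathcal E+d\mathbb Z$ and $k'\in\mathcal R+d\mathbb Z$, and suppose that neither endpoint of $I_{k'}$ is in $Z_k$. By Lemma 4(ii), both endpoints are at most $\min C_k$ if $k'>k$, and both are at least $\max C_k$ if $k'<k$. Thus $I_{k'}$ does not meet $I_k'$.

Finally, discard from $\mathcal R$ every shift whose arc has an endpoint in some $Z_k$. A residue class is an endpoint of at most two of these arcs, so at most $6|\mathcal E|$ shifts are discarded. The remaining arcs and the arcs $I_k'$ are pairwise disjoint in $\mathbb R/d\mathbb Z$. Adding their lengths gives

$$2(|\mathcal R|-6|\mathcal E|)+(\gamma-11)|\mathcal E|\le d.\qquad∎$$

Now fix $g=g_t$, with $t$ so small that Lemma 6 holds and $g$ has no zero entries. Suppose that $V$ and $U^k$ satisfy the conclusions of Lemma 5 when $p=p'$ is the ideal filter and $m'=g$. Write

$$B_k:=\Phi(S_kg\circ V),\qquad J:=\operatorname{supp}V,\qquad\eta_a:=\omega^{-\gamma a}.$$

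We have $|J|\ge2$. Since $0<\gamma<d/2$, the values of $\eta$ at any three consecutive integers are distinct.

Call $k\in\mathcal K$ *long* if $\delta_k\ge3$, and let $\mathcal L$ be the set of long shifts. For any other $k\in\mathcal K$, the set $\sigma_k:=\operatorname{supp}U^k$ lies in three consecutive coordinates. Put $\Pi_k:=\prod_{a\in\sigma_k}(1-z\omega^{-a})$. Summing geometric series gives $\Pi_k\Phi U^k=P_k-z^\gamma Q_k$, where

$$P_k:=\Pi_k\sum_{a\in\sigma_k}\frac{U^k_a}{1-z\omega^{-a}},\qquad Q_k:=\Pi_k\sum_{a\in\sigma_k}\frac{\eta_aU^k_a}{1-z\omega^{-a}}.$$

These polynomial pairs have degree at most $|\sigma_k|-1\le2$. For $a\in\sigma_k$,

$$P_k(\omega^a)\text{ is a nonzero multiple of }U_a^k,\qquad Q_k(\omega^a)=\eta_aP_k(\omega^a). \tag{7}$$

Equation (6) becomes

$$\det(P_k,B_k)=z^\gamma\det(Q_k,B_k). \tag{8}$$

We divide $\mathcal K\setminus\mathcal L$ into three sets:

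- $k\in\mathcal E$ if $P_k\wedge V$ or $Q_k\wedge V$ is nonzero;
- $k\in\mathcal R$ if both are zero and $\det(P_k,Q_k)=0$;
- $k\in\mathcal T$ if both are zero and $\det(P_k,Q_k)\ne0$.

The next lemma shows that the shifts in $\mathcal R$ carry a ramp, and that the other two sets are small.

**Lemma 7.** *(i) For $k\in\mathcal K\setminus\mathcal L$, both $S_kg\circ(P_k\wedge V)$ and $S_kg\circ(Q_k\wedge V)$ are dark.*

*(ii) We have $3|\mathcal E|\le5d/11$. If $|J|\le4$, then $\mathcal E=\emptyset$.*

*(iii) We have $|\mathcal T|\le8$. If $|J|\ge5$, then $\mathcal T=\emptyset$.*

*(iv) If $k\in\mathcal R$, then $|\sigma_k|=3$ and $\delta_k=2$. Moreover, there are a primitive pair $q_k$ of degree one and a vector $h^k$ such that $V_n=h^k_nq_k(\omega^n)$ for all $n$, the vector $S_kg\circ h^k$ is edge-free, and $q_k(\omega^a)$ is parallel to $U_a^k$ for $a\in\sigma_k$.*

*Proof.* We use the following observation. If $\deg q\le2$ and $2\le f\le\gamma-1$, then

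$$\text{the coefficient of }z^f\text{ in }\det(q,B_k)\text{ is the }f\text{th Fourier coefficient of }S_kg\circ(q\wedge V). \tag{9}$$

(i) By (8), $\det(P_k,B_k)$ is divisible by $z^\gamma$. Its degree is at most $\gamma+1$, so $\det(Q_k,B_k)$ has degree at most one. Now apply (9).

(ii) For $k\in\mathcal E$, let $c$ be a nonzero vector among $P_k\wedge V$ and $Q_k\wedge V$. By (i), it has at least $\gamma-1$ nonzero entries. Hence $|J|\ge\gamma-1$, and the vectors $c$, $\zeta\circ c$, and $\zeta\circ\zeta\circ c$ are linearly independent.

All three belong to $W:=\{q\wedge V:\deg q\le4\}$, which has dimension at most $10$. After multiplication by $S_kg$, their Fourier transforms vanish at the $\gamma-4$ frequencies $4,\dots,\gamma-1$. Lemma 2(i) gives

$$3|\mathcal E|\le\frac{10d}{\gamma-13}\le\frac{5d}{11}.$$

(iii) Let $k\in\mathcal T$. The nonzero polynomial $\det(P_k,Q_k)$ vanishes at $\omega^n$ for $n\in J$, since both of its arguments are then parallel to $V_n$. By (7), it also vanishes at $\omega^n$ for $n\in\sigma_k$. Therefore

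$$|J\cup\sigma_k|\le2|\sigma_k|-2\le4.$$

This forces $|J|\le4$ and $|\sigma_k|\ge2$. Since $|J|\ge2$ and $|\sigma_k|\le3$, it also forces $\sigma_k\cap J\ne\emptyset$. Each point of $J$ lies in the closures of at most two arcs of positive length, so $|\mathcal T|\le8$.

(iv) By Lemma 8(ii), we can write $P_k=\nu q_k$ and $Q_k=\widetilde\nu q_k$, where $q_k$ is primitive and $\nu,\widetilde\nu$ are nonzero polynomials of degree at most two. Since $\nu-z^\gamma\widetilde\nu\ne0$, equation (8) gives $\det(q_k,B_k)=0$. Thus $S_kg\circ(q_k\wedge V)$ is dark by (9). It has at most two nonzero entries, because $\nu(\zeta)\circ(q_k\wedge V)=0$. Hence $q_k\wedge V=0$, and so $V_n=h_n^kq_k(\omega^n)$ for some vector $h^k$.

The components of $V$ are independent, so $\deg q_k\ge1$. If $\deg q_k=|\sigma_k|-1$, then $\nu$ and $\widetilde\nu$ are constants. By (7), $\eta$ is then constant on $\sigma_k$, which has at least two elements, and this is impossible. It follows that $|\sigma_k|=3$, $\delta_k=2$, and $\deg q_k=1$.

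Write $q_k=q^0+zq^1$, where $\det(q^0,q^1)\ne0$ by primitivity. With $y=S_kg\circ h^k$, we have

$$0=\det(q_k,B_k)=\det(q^0,q^1)\,\big(\Phi(\zeta\circ y)-z\,\Phi y\big).$$

By (5), $y$ is edge-free. The last assertion follows from (7). ∎

These lemmas now combine to give the main result.

*Proof of Theorem 1(b).* By Lemma 1(i), it is enough to show that $(p,p,m,g)$ is separating for some $m$. Suppose that it never is. Then Lemma 5 provides $V$ and $U^k$ as above. Lemmas 4(iii) and 7(iv) give

$$2|\mathcal R|+3|\mathcal L|\le d\le2K=2\big(|\mathcal R|+|\mathcal L|+|\mathcal E|+|\mathcal T|\big). \tag{10}$$

Consequently,

$$|\mathcal L|\le2\big(|\mathcal E|+|\mathcal T|\big)\qquad\text{and}\qquad|\mathcal R|+3|\mathcal E|+3|\mathcal T|\ge K\ge d/2. \tag{11}$$

The pairs $q_k$, $k\in\mathcal R$, are parallel to one another at $\omega^n$ for every $n\in J$. If $|J|\ge3$, they are proportional by Lemma 8(ii), and we may then take $q_k=q$ and $h^k=h$ to be independent of $k$. Note also that $\operatorname{supp}h^k=J$.

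*Case 1: $|J|\ge5$.* Here $\mathcal T=\emptyset$. By (11) and Lemma 7(ii),

$$|\mathcal R|\ge\frac d2-\frac{5d}{11}=\frac d{22}>3.$$

For $k\in\mathcal E$ we have $P_k\wedge V=\det(P_k,q)(\zeta)\circ h$, and similarly for $Q_k$. At least one of the polynomials $\det(P_k,q)$ and $\det(Q_k,q)$ is nonzero, and both have degree at most three. By Lemma 7(i), the hypotheses of Lemma 6(ii) hold. Together with (11), that lemma gives

$$2|\mathcal R|+12|\mathcal E|\le d\le2|\mathcal R|+6|\mathcal E|.$$

Hence $\mathcal E=\emptyset$ and $|\mathcal R|=d/2$, contradicting Lemma 2(ii).

*Case 2: $|J|\in\{3,4\}$.* Here $\mathcal E=\emptyset$ and $|\mathcal T|\le8$. Since $K\ge36$, inequality (11) gives $|\mathcal R|\ge12$. This contradicts Lemma 6(i).

*Case 3: $|J|=2$.* As in Case 2, $\mathcal E=\emptyset$ and $\mathcal R\ne\emptyset$. Some edge-free vector therefore has support $J$, which forces $\eta$ to take a single value $\eta_*$ on $J$. For every $k$ we then have

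$$B_k=(1-\eta_*z^\gamma)\sum_{n\in J}\frac{g_{n+k}V_n}{1-z\omega^{-n}}.$$

So $B_k$ is a nonzero rational multiple of a nonzero polynomial pair $r_k$ of degree at most one. For $k\notin\mathcal L$, equation (8) holds with $r_k$ in place of $B_k$. Both determinants now have degree at most three, so both vanish, and therefore $\det(P_k,Q_k)=0$. Thus $\mathcal T=\emptyset$.

By (10) and (11), we conclude that $\mathcal K=\mathcal R$ and $2K=d$. The closures of the $K$ arcs therefore tile the circle. Since $K\ge36$, there are three consecutive arcs whose two shared endpoints lie outside $J$.

Suppose that the arcs of $k$ and $k'$ share such an endpoint $a$. The entries $U_a^k$ and $U_a^{k'}$ are nonzero by Lemma 7(iv) and parallel by Lemma 5. Hence $q_k$ and $q_{k'}$ are parallel at $\omega^n$ for the three indices $n\in J\cup\{a\}$, and so they are proportional. It follows that a single vector $h$ with two nonzero entries makes $S_kg\circ h$ edge-free for three shifts. This contradicts Lemma 6(i). ∎

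## 5 An Alternate PSF: Few Shifts for Generic Band-limited Filters

The ideal filter jumps at both ends of its band. To prove Theorem 2, we use a filter that grows quadratically at one end and jumps at the other. This mismatch leaves no room for a ramp.

*Proof of Theorem 2.* If $K\gamma<d$, then the linear map $x\mapsto(\Phi_p(S_km\circ x))_{k\in\mathcal K}$ has a nonzero kernel, so injectivity fails.

Now let $L:=\lfloor\gamma/12\rfloor$ and $K>2d/L$. Define $p,p'\in\mathcal P_\gamma$ by

$$\widehat p_f:=\begin{cases}\binom{f+2}{2},&0\le f<5L,\\ 1,&5L\le f<10L,\\ 0,&\text{otherwise,}\end{cases}\qquad\qquad\widehat{p'}:=\mathbf 1_{[2L+1]_0}.$$

For some polynomial $e$ of degree at most two,

$$\sum_f\widehat p_fz^f=\frac1{(1-z)^3}+\frac{z^{5L}e(z)}{(1-z)^3}-\frac{z^{10L}}{1-z}. \tag{12}$$

Fix any $g=g_t$. By Lemma 1(ii), it suffices to show that $(p,p',m,g)$ is separating for some $m$. Suppose that it never is. Since $12L+1\le d+1$, Lemma 5 applies. Let $W$ be the two-dimensional span of the components of $V$.

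We claim that for every $k\in\mathcal K$ with $\delta_k<L$, there is a nonzero $w\in W$ with $\Phi_{p'}(S_kg\circ w)=0$. Put $B:=\Phi_{p'}(S_kg\circ V)$. The claim is clear if $B=0$, so assume that $B$ is a nonzero polynomial multiple of a primitive pair $q$.

Let $\sigma:=\operatorname{supp}U^k$, $n:=|\sigma|\le L$, and $\Pi:=\prod_{a\in\sigma}(1-z\omega^{-a})$. By (12),

$$\Pi^3\,\Phi_pU^k=D_0+z^{5L}D_1-z^{10L}\Pi^2Q,$$

where

$$D_0=\Pi^3\sum_{a\in\sigma}\frac{U_a^k}{(1-z\omega^{-a})^3},\qquad Q=\Pi\sum_{a\in\sigma}\frac{\omega^{-10La}U_a^k}{1-z\omega^{-a}}.$$

The polynomial pairs $D_0$, $D_1$, and $\Pi^2Q$ have degree less than $3L$, and $\deg B\le2L$. The three resulting terms of (6) thus occupy disjoint ranges of degrees, so $\det(D_0,B)=\det(Q,B)=0$. By Lemma 8(ii), both $D_0$ and $Q$ are polynomial multiples of $q$. Since $Q\neq0$, we have $\deg q\le n-1$.

Near $\omega^a$, for $a\in\sigma$, the pair $D_0$ is a non-vanishing holomorphic scalar function times $U_a^k+O((z-\omega^a)^3)$. The same is then true of $q$. Hence $\det(q,\frac{d}{dz}q)$ has a zero of order at least two at each of these $n$ points. Its degree is less than $2n$, so it vanishes identically. Being primitive, $q$ must be constant. The vector $w=q\wedge V$ now proves the claim.

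By the claim and Lemma 2(i) with $s=2$ and $b=2L+1$, at most $d/L$ shifts in $\mathcal K$ have $\delta_k<L$. By Lemma 4(iii), at most $d/L$ have $\delta_k\ge L$. So $K\le2d/L$, a contradiction. ∎

**Remark 3.** Near the ideal filter, the obstruction of Section 3 persists as instability. If $\|\widehat p-\mathbf 1_{[\gamma]_0}\|_\infty\le\varepsilon$, then Lemma 3 and the triangle inequality give, for $x\in E(m)$ and $k\in\mathcal K$,

$$\big\|\,|p*(S_km\circ x)|-|p*(S_km\circ\zeta\circ x)|\,\big\|_2\le2\varepsilon\|S_km\circ x\|_2.$$

For $K\le d/8$, Remark 1 supplies such an $x$ whose distance from $\zeta\circ x$, up to global phase, is at least $\|x\|_2$.

## 6 Conclusions and Future Work

For ideal low-pass filters with $35\le\gamma<d/2$, exactly $\lceil d/2\rceil$ shifts are needed to determine every sample in the model (1). Almost every complex mask attains this number, and the choice of shifts does not matter. For almost every filter on the same band, the number is of order $d/\gamma$.

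The constant $35$ comes from our counting argument, and we do not claim that it is optimal. We have no estimate for the constant in (3) and no efficient method for computing $x_{\rm est}$. It would also be useful to know the threshold for pure phase masks, and for two-dimensional samples imaged through a circular pupil.

## Appendix A: Technical Lemmas

We record two elementary facts used above.

**Lemma 8.** *(i) If $w$ has at most $b$ nonzero entries and $\widehat w$ vanishes at $b$ consecutive frequencies, then $w=0$.*

*(ii) Every nonzero polynomial pair is a polynomial multiple of a primitive pair. If $q$ is primitive and $\det(q,r)=0$, then $r$ is a polynomial multiple of $q$. Two primitive pairs of degree one that are parallel at three points differ by a constant factor.*

*Proof.* Part (i) is the invertibility of a Vandermonde matrix. For the first claim in (ii), divide by the greatest common divisor of the components. For the second, choose polynomials $a_1,a_2$ with $a_1q_1+a_2q_2=1$, where $q=(q_1,q_2)$. Then $r=(a_1r_1+a_2r_2)q$. In the third claim the determinant has degree at most two, so it vanishes identically and the second claim applies. ∎

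*Proof of Lemma 1.* For $v\in\mathbb C^d$, define $v^\dagger_n:=\omega^{(\gamma-1)n}\overline{v_n}$. The $f$th Fourier coefficient of $p^\dagger$ is the conjugate of $\widehat p_{\gamma-1-f}$. Thus $p\mapsto p^\dagger$ is a conjugate-linear bijection of $\mathcal P_\gamma$, and it fixes the ideal filter. For the tuple $(p,p^\dagger,m,\overline m)$ we have

$$\mathcal A\big(x(x^\dagger)^T\big)_{k,\ell}=\omega^{(\gamma-1)\ell}\,Y_{k,\ell}(x),$$

and $x(x^\dagger)^T$ equals $xx^*$ times a fixed unitary diagonal matrix.

Suppose that this tuple is separating. The unit-norm matrices of rank at most two form a compact set, so there is $c>0$ such that, for all $x$ and $y$,

$$\|Y(x)-Y(y)\|_F\ge c\,\|xx^*-yy^*\|_F.$$

This proves injectivity. With $A=\|x\|_2^2+\|y\|_2^2$ and $B=2|\langle x,y\rangle|$, we also have

$$\|xx^*-yy^*\|_F^2\ge\tfrac12(A+B)(A-B)\ge\tfrac12\|x\|_2^2\min_\phi\|y-e^{i\phi}x\|_2^2.$$

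A least squares minimizer satisfies $\|Y(x_{\rm est})-Y(x)\|_F\le2\|N\|_F$, so (3) follows.

It remains to show that the tuple is almost always separating. The nonzero matrices of rank at most two form a complex projective variety, and projection along a projective variety maps Zariski closed sets to Zariski closed sets. The non-separating tuples therefore form a Zariski closed set.

In case (i), it follows that some nonzero polynomial $G(m,m')$ vanishes at all non-separating pairs. An invertible linear change of variables shows that $G(m,\overline m)$ is a nonzero polynomial in the real and imaginary parts of $m$. Its zero set has measure zero. Case (ii) follows in the same way from a polynomial $G(p,p^\dagger,m,\overline m)$. ∎

## Appendix B: Auxiliary Results on Theta Functions

The proof of Lemma 2 rests on a classical count of zeros.

**Lemma 9.** *Let $0<\varrho<1$ and $c>0$, and let $n$ be a positive integer. Suppose that $F\not\equiv0$ is holomorphic on $\mathbb C\setminus\{0\}$ and that $F(\varrho\xi)=c\,\xi^{-n}F(\xi)$. Then $F$ has exactly $n$ zeros $\xi_1,\dots,\xi_n$ in $\varrho<|\xi|\le1$, counted with multiplicity, and $\prod_i(-\xi_i)$ is a positive real number.*

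*Proof.* The function $\vartheta(\xi):=\prod_{j\ge0}(1-\varrho^j\xi)(1-\varrho^{j+1}/\xi)$ has simple zeros exactly at the integer powers of $\varrho$, and $\vartheta(\varrho\xi)=-\xi^{-1}\vartheta(\xi)$. Suppose that $F$ has $n'$ zeros $\xi_i$ in the annulus. Then $G(\xi):=F(\xi)/\prod_i\vartheta(\xi/\xi_i)$ is holomorphic and zero-free on $\mathbb C\setminus\{0\}$, and

$$G(\varrho\xi)=\frac{c\,\xi^{n'-n}}{\prod_i(-\xi_i)}\,G(\xi).$$

Comparing winding numbers gives $n'=n$. Comparing a nonzero Laurent coefficient then shows that $c/\prod_i(-\xi_i)$ is an integer power of $\varrho$. ∎

*Proof of Lemma 2.* For $w\in\mathbb C^d$, extended periodically, define

$$F_w(\xi):=\sum_{n\in\mathbb Z}w_nt^{n^2}\xi^n,\qquad\xi_{k,f}:=\tau t^{2k}\omega^{-f}.$$

Completing the square gives

$$F_w(t^{2d}\xi)=t^{-d^2}\xi^{-d}F_w(\xi),\qquad\widehat{(S_kg_t\circ w)}_f=\tau^kt^{k^2}F_w(\xi_{k,f}). \tag{13}$$

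For $k,f\in[d]_0$, the points $\xi_{k,f}$ are distinct and lie in the annulus $t^{2d}<|\xi|\le1$.

We prove (ii) first. Each edge-free shift $k$ gives two zeros of $F_h$, namely $\xi_{k,-1}$ and $\xi_{k,\gamma-1}$. By Lemma 9, there are at most $d/2$ such shifts. If there are exactly $d/2$, then these are all the zeros in the annulus. The product of their negatives is a positive multiple of $\tau^d\omega^{-(\gamma-2)d/2}=\pm i$, which contradicts Lemma 9.

For (i), let $w_1,\dots,w_s$ be a basis of $W$, and write $F_i=F_{w_i}$. Let $(TF)(\xi):=F(\omega^{-1}\xi)$, and put

$$\Delta_r:=\det\big(T^jF_i\big)_{1\le i\le r,\ 0\le j<r}.$$

We first show that $\Delta_s\not\equiv0$. The functions $F_i$ are linearly independent over the field of $T$-invariant meromorphic functions. To see this, suppose that $\sum_ic_iF_i=0$ with $Tc_i=c_i$. Then

$$\sum_{n\in[d]_0}\Big(\sum_ic_i\,(w_i)_n\Big)F_{e_n}=0.$$

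The $n$th term lies in the eigenspace of $T$ with eigenvalue $\omega^{-n}$, so every term vanishes. Thus $\sum_ic_iw_i=0$, and every $c_i$ is zero.

Now suppose that $r\le s$ is minimal with $\Delta_r\equiv0$. Then $r\ge2$, and there are meromorphic functions $c_i$ with $c_r=1$ such that $\sum_{i\le r}c_iT^jF_i=0$ for $0\le j<r$. Applying $T$ and subtracting gives

$$\sum_{i<r}(Tc_i-c_i)\,T^jF_i=0,\qquad1\le j<r.$$

This system has determinant $T\Delta_{r-1}\not\equiv0$, so every $c_i$ is $T$-invariant. That contradicts the independence just proved. Hence $\Delta_s\not\equiv0$.

By (13) and Lemma 9, $\Delta_s$ has exactly $sd$ zeros in the annulus. There are at least $b-s+1$ frequencies $f$ for which $f,\dots,f+s-1$ all belong to the given block. For each such $f$, the matrix defining $\Delta_s(\xi_{k,f})$ has nullity at least $\dim(W\cap H_k)$. So $\Delta_s$ vanishes at $\xi_{k,f}$ to at least that order. Summing over $k$ and $f$ gives

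$$(b-s+1)\sum_{k\in[d]_0}\dim(W\cap H_k)\le sd.\qquad∎$$
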